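# The Price of Locality: Nemytskii Feedback Controls for Stochastic Reaction-Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback of Nemytskii-type acts at a point using only the current value of the solution at that point. We compare the best cost of such feedbacks with the optimal cost, for reaction-diffusion equations with additive noise, Neumann boundary conditions and a quadratic control penalty. The reaction term is $C^1$ and Lipschitz or, in one space dimension, has a polynomially bounded derivative that is bounded above. If the noise coefficient has dense range, we prove a strict gap for every nonnegative, nonconstant $C^1$ state cost whose derivative grows at most linearly. For quadratic tracking costs, the ratio of the two costs has an explicit bound independent of domain, noise and horizon. For the heat equation with a terminal weight below an explicit threshold, the worst ratio over noise and horizon is exactly $5/4$, on every smooth bounded domain. If nonincreasing reaction terms and forcings that are not white in time are also admitted, it is exactly $2$. The lower bounds hold against all nonlinear, time-dependent Nemytskii feedbacks that are Lipschitz in the state.

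> An optimal controller for a noisy, spatially extended system looks at the whole profile before acting anywhere. It is much cheaper to let every point react to its own value, and in simulations such local rules can outperform large neural networks. This work determines what they lose. We show that if the noise reaches all spatial modes, no local rule comes arbitrarily close to the optimum. For tracking problems, however, the loss is at most a fixed factor. For the standard stochastic heat equation it is at most 25 percent, and this figure cannot be improved.

## I. Introduction

Let $T>0$ and let $\Lambda\subset\mathbb R^d$ be a smooth, bounded, connected domain. We study the controlled equation
$$\mathrm du_t=[\Delta u_t+f(u_t)+\mathfrak g_t]\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad t\in[0,T],\tag{1}$$
with Neumann boundary conditions and a deterministic initial value $u_0$. Here $W$ is a cylindrical Wiener process on $H=L^2(\Lambda)$. For $\nu>0$, the cost is
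$$J(\mathfrak g)=\mathbb E\Big[\int_0^T\mathcal L(t,u_t)+\frac\nu2\|\mathfrak g_t\|^2\,\mathrm dt+\mathcal M(u_T)\Big],$$
where $\mathcal L(t,\psi)=\int_\Lambda l(t,x,\psi(x))\,\mathrm dx$ and $\mathcal M(\psi)=\int_\Lambda m(x,\psi(x))\,\mathrm dx$. Let $J^*$ be its infimum over all adapted controls.

Stannat, Vogler and Wessels [1], with proofs in [2], showed under suitable assumptions that finitely based feedbacks approach $J^*$. Their last experiment uses a different ansatz, the feedbacks of Nemytskii-type
$$\mathfrak g_t(x)=g(t,x,u_t(x)).\tag{2}$$
For the Nagumo equation, this ansatz reached a cost of about $1.25$, against about $8.1$ for their nonlocal network. Their theory does not cover (2). We ask: **can feedbacks of the form (2) approach $J^*$, and if not, how much do they lose?**

The closest earlier work concerns linear systems. Optimal gains of spatially invariant systems decay in space [3], and on networks the loss from truncating the gain decays with the truncation radius [4]. McCurdy, Collins and Jensen [5] give conditions for an optimal gain to be diagonal, and observe that this fails for discretized diffusion with a decoupled cost. Sabag, Lale and Hassibi [6] compute the best cost ratio against a controller that knows the future disturbance. For scalar linear systems it is attained by the Riccati gain, and Theorem 3(i) below is a nonlinear, infinite dimensional relative of this fact.

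Nonlocality of the optimal gain does not imply a gap for (2). In decentralized problems, nonlinear strategies can beat linear ones by signalling through the state [7]. Information can even be written into the fine digits of a signal at arbitrarily small cost [8]. A lower bound for (2) must exclude this uniformly over all $g$, however fast they oscillate. We know of no earlier bound of this kind for (1).

We prove a strict gap in Theorem 2, bound the ratio of the costs in Theorem 3, and show in Theorem 4 that the bounds are sharp. Several tools are adapted from elsewhere. The short-time comparison with a Gaussian variable follows an idea of Fournier and Printems [9]. The pasting argument in Section IV quantifies the classical fact that compact superposition operators are constant [10]. Variance bounds obtained by shifting the noise are of Cramér–Rao type, as in [11]. The pathwise adjoint equation is taken from [1, 12].

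Section II fixes the setting, and Section III states the results. Sections IV, V and VI prove the gap, the upper bounds and their sharpness. Section VII returns to the examples of [1]. Standard estimates are derived in the Appendix.

## II. Feedback Controls of Nemytskii-Type

We normalize $\mathrm dx$ to have total mass one, which only rescales $J$ and $\sigma$. Let $S_t$ be the Neumann heat semigroup, with kernel $S_t(x,y)$. Let $e_0=1,e_1,\dots$ be orthonormal eigenfunctions of $-\Delta$ with eigenvalues $0=\lambda_0<\lambda_1\le\dots$. The projection onto $e_0,\dots,e_N$ is $P_N$, and $Q_N=\mathrm{Id}-P_N$. We use the classical facts [13, 14]
$$S_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}\quad(t\le T),\qquad \lim_{t\to0}\frac{S_t(x,x)}{\operatorname{tr}S_t}=1\quad(x\in\Lambda).\tag{3}$$

The following assumptions hold throughout.

**H1)** We have $f\in C^1(\mathbb R)$, $f'\le a$ for some $a\in\mathbb R$, and $u_0\in E$, in one of two cases.

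- (a) $d=1$, $|f'(r)|\le C(1+|r|)^q$, and $\sigma$ is a bounded operator. Here $E=L^\infty(\Lambda)$ and $E_0=C(\bar\Lambda)$.
- (b) $d\ge1$, $f'$ is bounded, and $\sigma$ is Hilbert–Schmidt. Here $E=E_0=H$ and $q=0$.

**H2)** The functions $l$ and $m$ are measurable, nonnegative and $C^1$ in the last variable $r$. They satisfy $l+m\le C(1+r^2)$ and $|l_r|+|m_r|\le C(1+|r|)$.

Case (a) includes space-time white noise and the Nagumo nonlinearity. Let $(\mathcal F_t)$ be the augmented filtration of $W$. Let $\mathbb A$ be the set of progressively measurable elements of $L^2([0,T]\times\Omega;H)$, so that $J^*=\inf_{\mathbb A}J$.

**Definition 1.** A *Nemytskii feedback* is a Borel function $g:[0,T]\times\Lambda\times\mathbb R\to\mathbb R$ with $g(\cdot,\cdot,0)\in L^2$ that is Lipschitz in the last variable, uniformly in $(t,x)$. We write $J^{\rm Nem}$ for the infimum of the cost of (2) over all such $g$, with no bound on the Lipschitz constant.

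## III. Main Results

**Theorem 2.** *Let $\sigma$ have dense range. Suppose that the cost depends on the state, that is, $l_r$ and $m_r$ do not both vanish almost everywhere. Then*
$$J^{\rm Nem}>J^*.$$
*The inequality remains strict if the infimum is taken over all $\mathfrak g\in\mathbb A$ that satisfy (2) almost everywhere with a merely Borel function $g$.*

No convexity is assumed, nor the existence of an optimal control. The condition on $\sigma$ cannot simply be dropped. In a linear quadratic problem with spatially constant data and noise, the optimal state is spatially constant and the optimal control has the form (2).

For the quantitative results, consider the tracking cost
$$J(\mathfrak g)=\frac12\mathbb E\Big[\int_0^T\|u_t-\bar u_t\|^2+\nu\|\mathfrak g_t\|^2\,\mathrm dt+\mu\|u_T-\hat u\|^2\Big]\tag{4}$$
with bounded deterministic targets $\bar u,\hat u$. Put
$$c=a+\sqrt{a^2+1/\nu},\qquad\text{so that}\qquad \nu c(c-2a)=1.\tag{5}$$

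**Theorem 3.** *Let $J$ be given by (4) with $0\le\mu\le\nu c$.*

*(i) The feedback $g(t,x,r)=-c(r-\bar u_t(x))$ has cost at most $(1+\nu c^2)J^*$. This remains true if any additional adapted, square integrable forcing is added to (1).*

*(ii) If $f(r)=ar$, then $J^{\rm Nem}\le(1+\nu c^2/4)J^*$.*

In (i), the condition $\mu\le\nu c$ can always be met by enlarging $a$.

**Theorem 4.** *Fix $\Lambda$, $a$ and $\nu$. Let $f(r)=ar$ and $u_0=\bar u=\hat u=0$. In the following, the supremum is over all $T>0$ and all Hilbert–Schmidt operators $\sigma\ne0$.*

*(i) For every $\mu\in[0,\nu c]$,*
$$\sup J^{\rm Nem}/J^*=1+\nu c^2/4.$$

*(ii) Let $\mu=\nu c$. Add to (1) the forcing $\xi\,\mathrm dt$, where $\xi$ is a real standard normal variable, independent of $W$ and included in $\mathcal F_0$. Then*
$$\sup J^{\rm Nem}/J^*=1+\nu c^2.$$

For $a=0$ we have $\nu c^2=1$. The two constants are then $5/4$ and $2$, for every $\nu$.

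## IV. The Optimality Gap

### A. State and Adjoint Equation

For $s\le t$, set
$$z^s_t=\int_s^tS_{t-\tau}\sigma\,\mathrm dW_\tau,\qquad(\mathcal K^sF)_t=\int_s^tS_{t-\tau}F_\tau\,\mathrm d\tau.$$
The Gaussian process $z^s$ is independent of $\mathcal F_s$ and has continuous paths in $E_0$. All moments of $\sup_t|z^s_t|_E$ are bounded uniformly in $s$; see [15]. For a solution $u$ on $[s,T]$ with control $\mathfrak g$, put
$$M_s=\big(1+|u_s|_E+\sup_t|z^s_t|_E\big)^{q+1}+\|\mathfrak g\|_{L^2(s,T;H)},\qquad\mathcal C_s(u)=\int_s^T\mathcal L(t,u_t)\,\mathrm dt+\mathcal M(u_T).$$

Let $\tilde u$ be a second solution with the same noise and control $\tilde{\mathfrak g}$. Denote by $\bar f,\bar l,\bar m$ the averages of $f',l_r,m_r$ over the segment between $u_t(x)$ and $\tilde u_t(x)$. Let $p=p[u,\tilde u]$ solve, path by path,
$$-\dot p=\Delta p+\bar fp+\bar l,\qquad p_T=\bar m.$$
The following lemma is proved in the Appendix.

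**Lemma 5.** *(a) The function $y=\mathcal K^sF$ satisfies*
$$|y_t|_E\le C\|F\|_{L^2(s,t;H)},\qquad\|\nabla y_t\|^2+\int_s^t\|\dot y\|^2\le\int_s^t\|F\|^2.$$
*In particular, $\mathcal K^0$ is compact from $L^2(0,T;H)$ to $C([0,T];H)$.*

*(b) We have $\sup_{t\ge s}\|u_t\|\le CM_s$ and $\sup_{t\ge s}|u_t|_E\le CM_s^{q+1}$.*

*(c) We have $\sup_t\|\tilde u_t-u_t\|\le C\|\tilde u_s-u_s\|+C\int_s^T\|\tilde{\mathfrak g}-\mathfrak g\|$. If $\tilde u_s=u_s$, the left side is also at most $C(1+\|\bar f\|_\infty)\sup_t\|\mathcal K^s(\tilde{\mathfrak g}-\mathfrak g)_t\|$.*

*(d) We have*
$$\mathcal C_s(\tilde u)-\mathcal C_s(u)=\langle p_s,\tilde u_s-u_s\rangle+\int_s^T\langle p_t,\tilde{\mathfrak g}_t-\mathfrak g_t\rangle\,\mathrm dt,$$
$$\|p_t\|+\frac{\lambda_N(T-t)}{1+\|\bar f\|_\infty}\|Q_Np_t\|\le C\sup_{\tau\ge t}(1+\|u_\tau\|+\|\tilde u_\tau\|).$$
*Moreover, $p$ converges in $C([s,T];H)$ if $u$ and $\tilde u$ converge in this space and stay bounded in $E$.*

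*(e) If $\sigma$ has dense range, the support of $z^s$ in $C([s,T];E_0)$ contains $t\mapsto(t-s)\chi$ for every $\chi\in E_0$.*

### B. Gaussian Smoothing

Let $\Gamma_V\phi$ be the convolution of $\phi$ with the centered normal law of variance $V$. The next lemma rules out signalling, because its bound does not involve the regularity of $\phi$.

**Lemma 6.** *Let $\mathsf M$ be a continuous $(\mathcal G_\tau)$-martingale on $[s,t]$ with $\mathsf M_s=0$. Suppose that $V(\tau)=\langle\mathsf M\rangle_t-\langle\mathsf M\rangle_\tau$ is deterministic and positive for $\tau<t$. Let $Y=Y_0+\mathsf M_t+\int_s^tF_\tau\,\mathrm d\tau$, where $Y_0$ is $\mathcal G_s$-measurable and $F$ is progressively measurable. Then, for every Borel function $\phi$ with $|\phi|\le1$,*
$$\big|\mathbb E[\phi(Y)|\mathcal G_s]-\Gamma_{V(s)}\phi(Y_0)\big|\le3\,\mathbb E[1\wedge D\,|\,\mathcal G_s],\qquad D=\int_s^t\frac{|F_\tau|}{\sqrt{V(\tau)}}\,\mathrm d\tau.$$

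*Proof.* Switch off $F$ when the integral defining $D$ reaches $1$. This changes the conditional expectation by at most $2\mathbb P(D>1|\mathcal G_s)$.

For $\phi\in C_b^\infty$, apply Itô's formula to $\Gamma_{V(\tau)}\phi(Y_0+\mathsf M_\tau+\int_s^\tau F)$. The second order terms cancel. Since $|(\Gamma_V\phi)'|\le V^{-1/2}$, the drift contributes at most $1\wedge D$. Countably many smooth functions determine the total variation distance of the conditional laws, so the bound extends to Borel $\phi$. ∎

The variable $z^s_t(x)$ is the terminal value of such a martingale. Its variance is $V_{t-s}(x)$, where
$$V_t(x)=\int_0^t\|\sigma^*S_\tau(x,\cdot)\|^2\,\mathrm d\tau$$
is finite for almost every $x$.

For the rest of Section IV, let $\sigma$ have dense range. Then there is a measurable function $\Sigma$, positive almost everywhere, such that
$$V_t(x)\ge\Sigma(x)^2\,t,\qquad t\le T.\tag{6}$$
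Indeed, $\tau\mapsto\|\sigma^*S_\tau(x,\cdot)\|$ is continuous and positive on $(0,T]$, because $\sigma^*$ is injective. It dominates $|S_\tau\sigma e_j(x)|$, which by (3) tends to $|\sigma e_j(x)|$ at Lebesgue points as $\tau\to0$. For almost every $x$, some $\sigma e_j(x)$ is nonzero.

### C. Minimizing Sequences

Let $\mathfrak g^n\in\mathbb A$ satisfy $\varepsilon_n=J(\mathfrak g^n)-J^*\to0$, and let $u^n$ be the states. Write $[\cdot]_K$ for truncation to $[-K,K]$. For $I=[s,s+h]$, put
$$\|F\|_I=\frac1h\int_I\|F_t\|\,\mathrm dt.$$
We call events $A_n$ *$(s,R)$-events* if $A_n\in\mathcal F_s$ and $|u^n_s|_E\le R$ on $A_n$. In this section, $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

**Lemma 7.** *(i) For $(s,R)$-events, $\mathbb E[1_{A_n}(M^n_s)^2]\le C_R\mathbb P(A_n)+C\varepsilon_n$.*

*(ii) For each $R$ there are random variables $\Xi_n\to0$ in $L^1(\Omega)$ such that, for all intervals $I$,*
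$$\int_I1_{\{|u^n_t|_E\le R\}}\|f(u^n_t)+\mathfrak g^n_t\|^2\,\mathrm dt\le C_R|I|+\Xi_n.$$

*(iii) Given $R,K,\eta>0$ and $T'<T$, there is $N$ such that, for all $I=[s,s+h]\subset[0,T']$ and all $(s,R)$-events,*
$$\mathbb E\big[1_{A_n}\|Q_N[\mathfrak g^n]_K\|_I\big]\le\eta\,\mathbb P(A_n)+o(1).$$

*(iv) For each $R_0$ there is $R\ge R_0$ such that, for all $s\in(0,T)$, $\rho>0$ and $|\psi|_E\le R_0$,*
$$\liminf_n\mathbb P\big(\|u^n_s-\psi\|\le\rho,\ |u^n_s|_E\le R\big)>0.$$

*Proof.* We drop the index $n$. Every $\tilde{\mathfrak g}\in\mathbb A$ satisfies $J(\tilde{\mathfrak g})\ge J(\mathfrak g)-\varepsilon$.

(i) Switch off the control on $[s,T]\times A$. Since $l,m\ge0$, Lemma 5(b) and the independence of $z^s$ give
$$\frac\nu2\mathbb E\Big[1_A\int_s^T\|\mathfrak g\|^2\Big]\le\varepsilon+\mathbb E[1_A\mathcal C_s(\tilde u)]\le\varepsilon+C_R\mathbb P(A).$$

(ii) Let $G_t=\{|u_t|_E\le R,\ \|\mathfrak g_t\|>L\}$. Fix an interval $I_0$ of length $h_0$, and switch off $\mathfrak g_t$ on $G_t$ for $t\in I_0$. Put
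$$Y=\mathbb E\int_{I_0}1_{G_t}\|\mathfrak g_t\|^2\,\mathrm dt,\qquad D=\int_{I_0}1_{G_t}\|\mathfrak g_t\|\,\mathrm dt.$$
Then $\mathbb ED^2\le h_0Y$, and Lemma 5 gives $\|p_t\|\le C(M_t+D)$. By Lemma 5(d), Young's inequality and (i),
$$\frac\nu2Y\le\varepsilon+\frac\nu8Y+C\int_{I_0}\mathbb E[1_{G_t}M_t^2]\,\mathrm dt+Ch_0Y\le C\varepsilon+\Big(\frac\nu8+\frac{C_R}{L^2}+Ch_0\Big)Y.$$
For small $h_0$ and large $L$, this gives $Y\le C\varepsilon$. Cover $[0,T]$ by such intervals and take $\Xi=2\int_0^T1_{G_t}\|\mathfrak g_t\|^2\,\mathrm dt$.

(iii) Assume $\eta\le1$, and let $Q$ be $\mathrm{Id}$ or $Q_{N_0}$. On $I\times A$, replace $\mathfrak g$ by $\mathfrak g-\eta Q\mathfrak g/\|Q\mathfrak g\|$, with $0/0=0$. Lemma 5(d) yields
$$\nu\,\mathbb E[1_A\|Q\mathfrak g\|_I]\le\frac{\nu\eta}2\mathbb P(A)+\frac\varepsilon{\eta h}+\mathbb E[1_A\|Qp\|_I].$$
Here $\|p_t\|\le CM_s$. With $j=q(q+1)+1$, we also have, for $t\in I$,
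$$\|Q_{N_0}p_t\|\le C_{T'}M_s\big(1\wedge\lambda_{N_0}^{-1}M_s^j\big)\le C_{T'}\lambda_{N_0}^{-1/j}M_s^2.$$
By (i), for large $N_0$,
$$\mathbb E[1_A\|\mathfrak g\|_I]\le C_R\mathbb P(A)+o(1),\qquad\mathbb E[1_A\|Q_{N_0}\mathfrak g\|_I]\le\tfrac34\eta\,\mathbb P(A)+o(1).$$
Truncation is a contraction on $H$ and does not increase the norm of the gradient. Hence
$$\|Q_N[\psi]_K\|\le\|Q_{N_0}\psi\|+(\lambda_{N_0}/\lambda_N)^{1/2}\|\psi\|,$$
and it suffices to take $N$ large.

(iv) By (i) and Lemma 5(b), there is $R_1\ge R_0$ with $\mathbb P(\sup_t|u^n_t|_E\le R_1)\ge1/2$ for all $n$. Put $R=3R_1+1$. We may assume $\rho\le1$. Replacing $\psi$ by $S_\tau\psi$ for small $\tau$, we may also assume $\psi\in E_0$.

Let $0<\delta<s$ and $s'=s-\delta$. The set $\{\psi-S_\delta\varphi:|\varphi|_E\le R_1\}$ is relatively compact in $E_0$, so it contains a finite $\rho/4$-net. Let $\chi$ be the point of the net closest to $\psi-S_\delta u_{s'}$. By Lemma 5(e) and independence, the event
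$$|u_{s'}|_E\le R_1,\qquad\sup_{t\in[s',s]}\big|z^{s'}_t-\delta^{-1}(t-s')\chi\big|_E\le\rho/4$$
has probability bounded below uniformly in $n$. On this event, $y_t=S_{t-s'}u_{s'}+z^{s'}_t$ satisfies $|y_t|_E\le3R_1+1/4$ and $|y_s-\psi|_E\le\rho/2$.

Until $|u_t|_E$ reaches $R$, (ii) and Lemma 5(a) give $|u_t-y_t|_E\le C(C_R\delta+\Xi)^{1/2}$. If $\delta$ was chosen small enough, this is at most $\rho/2$ with probability tending to one. In that case $R$ is not reached on $[s',s]$, and $|u_s-\psi|_E\le\rho$. ∎

### D. Proof of Theorem 2

Suppose that a minimizing sequence has the form $\mathfrak g^n_t(x)=g_n(t,x,u^n_t(x))$ with $g_n$ Borel. We first show that a deterministic control is optimal, and then that the cost does not depend on the state.

Fix $K,\eta>0$ and $0<T_0<T'<T$. Choose $R_0$ with
$$2K\,\mathbb P\big(\sup_t|u^n_t|_E>R_0\big)\le\eta\quad\text{for all }n.$$
Take $R$ from Lemma 7(iv), and then $N$ from Lemma 7(iii). Partition $\Lambda$, up to a null set, into finitely many open cells $O_i$ with
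$$\sum_{k\le N}\int_{O_i}e_k^2\,\mathrm dx\le\tfrac14.\tag{7}$$
Finally, let $I=[s,s+h]\subset[T_0,T']$. The length $h$ will be small depending on the previous choices, but not on $s$ or $n$.

*Step 1: Smoothing the feedback.* For $\psi\in H$ and $(t,x)\in I\times\Lambda$, define
$$(\mathcal N_n\psi)(t,x)=\big(\Gamma_{V_{t-s}(x)}[g_n(t,x,\cdot)]_K\big)\big(S_{t-s}\psi(x)\big).$$
We claim that, for small $h$ and all $(s,R)$-events,
$$\mathbb E\Big[1_{A_n}\big\|\mathbb E[[\mathfrak g^n]_K|\mathcal F_s]-\mathcal N_nu^n_s\big\|_I\Big]\le\eta\,\mathbb P(A_n)+o(1).\tag{8}$$

Write $u^n_t=S_{t-s}u^n_s+z^s_t+y_t$ with $y=\mathcal K^s(f(u^n)+\mathfrak g^n)$. By (6),
$$\frac1h\int_I\int_s^t\frac{|\dot y_\tau(x)|}{\sqrt{V_{t-\tau}(x)}}\,\mathrm d\tau\,\mathrm dt\le\frac2{\Sigma(x)}\|\dot y(x)\|_{L^2(I)}.$$
Let $F$ be the difference inside the norm in (8). Apply Lemma 6 at almost every $(t,x)$, followed by Jensen's inequality and Lemma 5(a). For every $\Sigma_0>0$, this gives
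$$\mathbb E\Big[\frac{1_{A_n}}h\int_I\!\int_\Lambda|F|\Big]\le3K\,|\{\Sigma<\Sigma_0\}|\,\mathbb P(A_n)+3K\,\mathbb E\Big[1_{A_n}\Big(1\wedge\frac2{\Sigma_0}\|f(u^n)+\mathfrak g^n\|_{L^2(I;H)}\Big)\Big].$$
Given $\eta'>0$, Lemmas 5(b) and 7(i) provide $R'$ such that
$$\mathbb P\big(A_n,\ \sup_{t\ge s}|u^n_t|_E>R'\big)\le\eta'\,\mathbb P(A_n)+o(1).$$
By Lemma 7(ii), the last expectation is therefore at most $(\eta'+C_{R'}\sqrt h/\Sigma_0)\mathbb P(A_n)+o(1)$. Choose $\Sigma_0$ and $\eta'$ small, and then $h$. Since $|F|\le2K$, the Cauchy–Schwarz inequality gives (8).

By (6), we also have $|\mathcal N_n\psi-\mathcal N_n\tilde\psi|\le\Theta(\psi-\tilde\psi)$, where
$$\Theta(\chi)(t,x)=2K\Big(1\wedge\frac{|S_{t-s}\chi(x)|}{\Sigma(x)\sqrt{t-s}}\Big).$$
Dominated convergence and (3) give two properties of this modulus.

- **Continuity.** For fixed $h$, $\|\Theta(\chi_j)\|_I\to0$ whenever $\chi_j\rightharpoonup0$ in $H$.
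- **Locality.** As $h\to0$, $\|1_{O_i}\Theta(\chi)\|_I\to0$ uniformly over all $\chi$ with $\|\chi\|\le R_0$ that vanish on $O_i$.

*Step 2: The high modes of $\mathcal N_n\psi$ are small.* Let $|\psi|_E\le R_0$. We have
$$\|Q_N\mathcal N_n\psi\|_I\le\|\Theta(\psi-u^n_s)\|_I+\|F\|_I+\mathbb E\big[\|Q_N[\mathfrak g^n]_K\|_I\,\big|\,\mathcal F_s\big].$$
Average this over $A_n=\{\|u^n_s-\psi\|\le\rho,\ |u^n_s|_E\le R\}$. By Lemma 7(iv), $\mathbb P(A_n)$ stays away from zero. Use (8) and Lemma 7(iii), let $n\to\infty$, and then let $\rho\to0$. We obtain
$$\limsup_n\|Q_N\mathcal N_n\psi\|_I\le2\eta.\tag{9}$$

*Step 3: The operator $\mathcal N_n$ is almost constant.* Let $|\psi|_E\le R_0$ and $D^n=\mathcal N_n\psi-\mathcal N_n0$. Let $\chi$ be equal to $+1$ or $-1$ on each cell, and put $\psi_\pm=\psi1_{\{\chi=\pm1\}}$. By locality, for small $h$,
$$\|\mathcal N_n\psi_+-\mathcal N_n\psi_--\chi D^n\|_I\le\eta,$$
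uniformly in $n$, $\psi$ and $\chi$. Applying (9) to $\psi_\pm$ gives $\limsup_n\|Q_N(\chi D^n)\|_I\le5\eta$.

Now average over the finitely many choices of $\chi$. By (7), the average of $\|P_N(\chi D^n_t)\|^2$ is
$$\sum_i\sum_{k\le N}\langle e_k,1_{O_i}D^n_t\rangle^2\le\tfrac14\|D^n_t\|^2.$$
The average of $\|Q_N(\chi D^n_t)\|$ is therefore at least $\frac12\|D^n_t\|$. Hence $\limsup_n\|D^n\|_I\le10\eta$. The ball $\{|\psi|_E\le R_0\}$ is weakly compact in $H$, so continuity of $\Theta$ makes this bound uniform:
$$\limsup_n\ \sup_{|\psi|_E\le R_0}\|\mathcal N_n\psi-\mathcal N_n0\|_I\le10\eta.\tag{10}$$

*Step 4: A deterministic control is optimal.* By (8), (10) and the choice of $R_0$,
$$\limsup_n\mathbb E\big\|\mathbb E[[\mathfrak g^n]_K|\mathcal F_s]-\mathcal N_n0\big\|_I\le12\eta,$$
and $\mathcal N_n0$ is deterministic.

Let $\varphi$ be a deterministic function supported in $[T_0,T']\times\Lambda$ with $|\varphi|\le1$. Divide $[T_0,T']$ into intervals $I_i=[s_i,s_i+h]$, and put $Y_i=\int_{I_i}\langle[\mathfrak g^n_t]_K,\varphi_t\rangle\,\mathrm dt$. The martingale differences $Y_i-\mathbb E[Y_i|\mathcal F_{s_i}]$ have a sum of $L^2(\Omega)$-norm at most $K\sqrt{Th}$. Thus $\sum_iY_i$ lies within $12\eta T+K\sqrt{Th}+o(1)$ of a constant in $L^1(\Omega)$. Removing the truncation costs at most $C/K$. Letting $h\to0$, $\eta\to0$ and $K\to\infty$, we find
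$$\int_0^T\langle\mathfrak g^n_t-\mathbb E\mathfrak g^n_t,\varphi_t\rangle\,\mathrm dt\to0\quad\text{in }L^1(\Omega).$$
By density, this holds for all $\varphi\in L^2(0,T;H)$.

Along a subsequence, $\mathbb E\mathfrak g^n\rightharpoonup\mathfrak g^\circ$ in $L^2(0,T;H)$. Since $\mathcal K^0$ is compact, $\mathcal K^0(\mathfrak g^n-\mathfrak g^\circ)\to0$ in probability. By Lemma 5(b) and (c), $u^n$ converges in probability in $C([0,T];H)$ to the state $u^\circ$ of $\mathfrak g^\circ$. Fatou's lemma, Jensen's inequality and weak lower semicontinuity give $J(\mathfrak g^\circ)=J^*$.

*Step 5: The cost does not depend on the state.* Let $u^{s,\psi}$ be the solution with control $\mathfrak g^\circ$ that starts from $\psi\in E$ at time $s$. Put
$$U(s,\psi)=\mathbb E\,\mathcal C_s(u^{s,\psi}),\qquad\Pi(s,\psi)=\mathbb E\,p_s[u^{s,\psi},u^{s,\psi}].$$
By Lemma 5 and dominated convergence, $\Pi(s,\cdot)$ is the Gâteaux derivative of $U(s,\cdot)$ on $E$. It is continuous along sequences that converge in $H$ and are bounded in $E$.

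Differentiating $J$ at its minimizer $\mathfrak g^\circ$ in bounded adapted directions gives, for almost every $s$,
$$\Pi(s,u^\circ_s)=\mathbb E\big[p_s[u^\circ,u^\circ]\,\big|\,\mathcal F_s\big]=-\nu\mathfrak g^\circ_s\quad\text{a.s.}$$
Apply Lemma 7(iv) to the constant sequence $\mathfrak g^\circ$. By continuity, $\Pi(s,\psi)=-\nu\mathfrak g^\circ_s$ for all $\psi\in E$. Hence $U(s,\cdot)$ is affine. It is also nonnegative, so it is constant.

For two such times $s<s'$, the Markov property shows that $\mathbb E\int_s^{s'}\mathcal L(t,u^{s,\psi}_t)\,\mathrm dt$ does not depend on $\psi$. Divide by $s'-s$ and let $s'\downarrow s$ at Lebesgue points. This gives $\mathcal L(\cdot,\psi)=\mathcal L(\cdot,0)$ almost everywhere. Letting $s\uparrow T$ in $U(s,\psi)$ gives $\mathcal M(\psi)=\mathcal M(0)$. Taking for $\psi$ rational multiples of indicators of rational boxes, we conclude that $l_r$ and $m_r$ vanish almost everywhere. This contradicts the hypothesis. ∎

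## V. Upper Bounds

*Proof of Theorem 3(i).* Let $u$ be the state under the stated feedback. Let $\tilde u$ be the state under any control $\tilde{\mathfrak g}$, and put $w=u-\tilde u$. The noise and any additional forcing cancel in the equation for $w$, so
$$\frac1c\frac{\mathrm d}{\mathrm dt}\|w\|^2\le\frac{2a}c\|w\|^2-2\langle w,u-\bar u\rangle-\frac2c\langle w,\tilde{\mathfrak g}\rangle.$$
Add the identity $\|u-\bar u\|^2-\|\tilde u-\bar u\|^2=2\langle w,u-\bar u\rangle-\|w\|^2$. By (5), the resulting right side is
$$-\frac1{\nu c^2}\|w\|^2-\frac2c\langle w,\tilde{\mathfrak g}\rangle\le\nu\|\tilde{\mathfrak g}\|^2.$$
Therefore, along every path,
$$\int_0^T\|u-\bar u\|^2\,\mathrm dt+\frac1c\|w_T\|^2\le\int_0^T\|\tilde u-\bar u\|^2+\nu\|\tilde{\mathfrak g}\|^2\,\mathrm dt.\tag{11}$$
For the feedback, the integrand in (4) equals $(1+\nu c^2)\|u-\bar u\|^2$. The Cauchy–Schwarz inequality gives
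$$\mu\|u_T-\hat u\|^2\le(1+\mu c)\big(\mu\|\tilde u_T-\hat u\|^2+c^{-1}\|w_T\|^2\big).$$
Since $\mu c\le\nu c^2$, multiplying (11) by $1+\nu c^2$ proves the claim. ∎

*Proof of Theorem 3(ii).* By linearity,
$$J(\mathfrak g)=J_{\rm det}(\mathbb E\mathfrak g)+J_{\rm fl}(\mathfrak g-\mathbb E\mathfrak g).$$
Here $J_{\rm det}$ is the cost of the problem without noise, and $J_{\rm fl}$ is the cost of the problem with zero initial value and zero targets. Let $\pi_k$ solve
$$-\dot\pi_k=1+2(a-\lambda_k)\pi_k-\pi_k^2/\nu,\qquad\pi_k(T)=\mu.\tag{12}$$
By (5), $0\le\pi_k\le\nu c$. For the second problem, Itô's formula in each mode gives
$$2J_{\rm fl}(\mathfrak g)=\sum_k\|\sigma^*e_k\|^2\int_0^T\pi_k\,\mathrm dt+\nu\sum_k\mathbb E\int_0^T\langle\mathfrak g+\nu^{-1}\pi_ku,e_k\rangle^2\,\mathrm dt.\tag{13}$$
The first sum is $2J^*_{\rm fl}$. Take $\mathfrak g=-\frac c2u$. Since $|\nu^{-1}\pi_k-c/2|\le c/2$, the second term is at most
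$$\frac{\nu c^2}4\mathbb E\int_0^T\|u\|^2\,\mathrm dt\le\frac{\nu c^2/4}{1+\nu c^2/4}\,2J_{\rm fl}(\mathfrak g).$$
Thus $J_{\rm fl}(\mathfrak g)\le(1+\nu c^2/4)J^*_{\rm fl}$.

Let $(u^{\rm det},\mathfrak g^{\rm det})$ be the optimal pair for $J_{\rm det}$. The feedback
$$g(t,x,r)=\mathfrak g^{\rm det}_t(x)-\tfrac c2\big(r-u^{\rm det}_t(x)\big)$$
has cost at most $J^*_{\rm det}+(1+\nu c^2/4)J^*_{\rm fl}$, whereas $J^*\ge J^*_{\rm det}+J^*_{\rm fl}$. ∎

## VI. Sharpness of the Constants

By Theorem 3, only the lower bounds in Theorem 4 remain. We drive the spatial mean by a slow noise, which calls for a large feedback gain. We hide it behind a fast noise, on which any gain is wasted.

### A. Construction of the Noise

Let $b>0$ be a constant to be chosen. For $\theta>0$ and $k\ge1$, put
$$\sigma e_k=\sqrt{2\lambda_kb_k}\,e_k,\qquad b_k=\frac{b\,e^{-\theta\lambda_k}}{\operatorname{tr}S_\theta}.$$
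In case (i) of the theorem, set $\sigma e_0=e_0$ and $B_t=\langle W_t,e_0\rangle$. In case (ii), set $\sigma e_0=0$ and $B_t=t\xi$.

Let $z$ be the stochastic convolution of the modes $k\ge1$. It is independent of $B$. In this section, $V_t(x)$ denotes the variance of $z_t(x)$:
$$V_t(x)=\sum_{k\ge1}b_k(1-e^{-2\lambda_kt})e_k(x)^2=b\,\frac{S_\theta(x,x)-S_{\theta+2t}(x,x)}{\operatorname{tr}S_\theta}.$$
It is concave in $t$. By (3), it tends to $b$ as $\theta\to0$, for all $t>0$ and $x\in\Lambda$.

Integrating (12) gives $2(\lambda_k-a)\int_0^T\pi_k\le T+\mu$. Moreover, $\sum_kb_k\le b$, and each $b_k$ tends to zero. By (13), the contribution of the modes $k\ge1$ to $2J^*$ satisfies
$$\limsup_{\theta\to0}\sum_{k\ge1}2\lambda_kb_k\int_0^T\pi_k\,\mathrm dt\le b(T+\mu).\tag{14}$$

### B. Averaging

We write $\langle\!\langle F\rangle\!\rangle=\mathbb E\int_0^T\!\int_\Lambda F\,\mathrm dx\,\mathrm dt$ and suppress the arguments $(t,x)$ of feedback functions.

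**Lemma 8.** *Let $\theta\to0$ along a sequence, and let the following objects depend on $\theta$.*

- *$v=B+y$, where $y$ is adapted, $y_0=0$, and $\|\dot y\|_{L^2(0,T;H)}$ is bounded in probability.*
- *$\phi(t,x,r)$ is Borel and uniformly bounded.*
- *$\zeta$ is an adapted, uniformly bounded random field with $\lim_{h\to0}\limsup_\theta\mathbb E\int_h^T\|\zeta_t-\zeta_{t-h}\|\,\mathrm dt=0$.*

*Then $\langle\!\langle\zeta\,(\phi(v+z)-\Gamma_b\phi(v))\rangle\!\rangle\to0$.*

*Proof.* Fix $h>0$. Up to errors that vanish as first $\theta\to0$ and then $h\to0$, we may restrict to $t\ge h$ and replace $\zeta_t$ by $\zeta_{t-h}$. Apply Lemma 6 on $[t-h,t]$ with $\mathcal G_\tau=\mathcal F_\tau\vee\sigma(B)$, drift $\dot y(x)$, and
$$Y_0=B_t+y_{t-h}(x)+S_hz_{t-h}(x).$$
By concavity, $\int_0^hV_\tau(x)^{-1/2}\,\mathrm d\tau\le2hV_h(x)^{-1/2}$. So the quantity $D=D(t,x)$ of Lemma 6 satisfies
$$\int_h^TD(t,x)\,\mathrm dt\le2hV_h(x)^{-1/2}\int_0^T|\dot y_\tau(x)|\,\mathrm d\tau.$$
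The set $\{V_h<b/4\}$ has vanishing measure as $\theta\to0$. Off this set, the total error is at most $C\,\mathbb E[1\wedge h\|\dot y\|_{L^2(0,T;H)}]$, which vanishes in the iterated limit.

Finally,
$$|\Gamma_{V_h}\phi(Y_0)-\Gamma_b\phi(v_t)|\le C\big(1\wedge(|V_h-b|+|y_t-y_{t-h}|+|S_hz_{t-h}|)\big).$$
This is also negligible, because $\mathbb E\|S_hz_{t-h}\|^2\le b\operatorname{tr}S_{2h}/\operatorname{tr}S_\theta\to0$. ∎

Fix $T$. For each $\theta$, choose a Nemytskii feedback $g$ with cost at most $J^{\rm Nem}+\theta$. These costs are bounded as $\theta\to0$, by Theorem 3 and (14). Let $u$ be the state and $\mathfrak g$ the control, and put
$$y=\mathcal K^0(au+\mathfrak g),\qquad v=B+y=u-z,\qquad X_t=\int_\Lambda u_t\,\mathrm dx.$$
By Lemma 5(a), Lemma 8 applies to $v$.

We have $\|u-X\|^2\ge\|z\|^2+2\langle y,z\rangle$. Here $\mathbb E\|\nabla y_t\|^2$ is bounded, while $\mathbb E\|(-\Delta)^{-1/2}z_t\|^2\le\sum_kb_k/\lambda_k\to0$. Hence
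$$\mathbb E\int_0^T\|u\|^2\,\mathrm dt\ge bT+\mathbb E\int_0^TX^2\,\mathrm dt-o(1).\tag{15}$$
From here on we use a truncation level $K$ and a shift size $\epsilon$. The symbol $o(1)$ denotes terms with $\lim_{\epsilon\to0}\limsup_{K\to\infty}\limsup_{\theta\to0}|\cdot|=0$, at fixed $T$.

Define the averaged feedback, its fluctuation, and an effective gain by
$$\beta=\Gamma_b[g]_K,\qquad\varsigma^2=\Gamma_b([g]_K^2)-\beta^2,\qquad\kappa_t=\Big(\frac1b\,\mathbb E\int_\Lambda\varsigma(v_t)^2\,\mathrm dx\Big)^{1/2}.$$
Let $t\mapsto\gamma_t$ be a fixed Lipschitz function and $\zeta=[-\gamma_tX]_K$. Then $|\mathfrak g+\gamma_tX|\ge|[\mathfrak g]_K-\zeta|$. Expanding the square and using Lemma 8 gives
$$\mathbb E\int_0^T\|\mathfrak g+\gamma_tX\|^2\,\mathrm dt\ge\langle\!\langle\varsigma(v)^2+(\beta(v)-\zeta)^2\rangle\!\rangle-o(1)\ge b\int_0^T\kappa_t^2\,\mathrm dt-o(1).\tag{16}$$
In particular, $\int_0^T\kappa^2$ stays bounded in the limit.

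### C. Response to a Shift of the Noise

Inequality (16) charges the feedback for the gain $\kappa$. We now show that the feedback cannot damp the mean faster than at this rate.

Let $u^\epsilon$, $\mathfrak g^\epsilon$ and $X^\epsilon$ belong to the same feedback $g$, with $B_t$ replaced by $B_t+\epsilon\int_0^t\varphi$. In case (i), $\varphi$ is any deterministic function of time with $0\le\varphi\le e^{|a|T}$. In case (ii), $\varphi=1$. The shifted noise has a density $Z$ with respect to the original one, namely
$$Z=\exp\Big(\epsilon\int_0^T\varphi\,\mathrm dB-\frac{\epsilon^2}2\int_0^T\varphi^2\Big)\ \text{ in case (i)},\qquad Z=e^{\epsilon\xi-\epsilon^2/2}\ \text{ in case (ii)}.$$

**Lemma 9.** *Uniformly in $t\le T$ and $\varphi$,*
$$\frac1\epsilon\mathbb E[X_t(Z-1)]=\frac1\epsilon\mathbb E[X^\epsilon_t-X_t]\ge\int_0^t\varphi(s)\,e^{\int_s^t(a-\kappa_\tau)\,\mathrm d\tau}\,\mathrm ds-o(1).$$

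*Proof.* The difference $\delta=u^\epsilon-u$ solves
$$\dot\delta=\Delta\delta+a\delta+\mathfrak g^\epsilon-\mathfrak g+\epsilon\varphi,\qquad\delta_0=0.$$
Since $g$ is Lipschitz, the comparison principle gives $\delta\ge0$.

By Hölder's inequality and the boundedness of $\mathbb EZ^4$, both $u^\epsilon$ and $\mathfrak g^\epsilon$ are bounded in $L^{3/2}(\Omega;L^2(0,T;H))$. Thus Lemma 8 also applies to $v+\delta$. Together with Jensen's inequality, it gives
$$\limsup_{\theta\to0}\langle\!\langle|\beta(v)|^{3/2}+|\beta(v+\delta)|^{3/2}\rangle\!\rangle\le C,\tag{17}$$
uniformly in $K$ and $\epsilon\le1$. Also,
$$\langle\!\langle\delta\rangle\!\rangle=\int_0^T\mathbb E[X_s(Z-1)]\,\mathrm ds\le C\epsilon.\tag{18}$$

Put $w_s=e^{a(t-s)}\delta_s$, and define
$$\ell(s)=\mathbb E\int_\Lambda\log(\epsilon^2+w_s)\,\mathrm dx,\qquad\zeta_s=\frac{e^{a(t-s)}}{\epsilon^2+w_s},\qquad\hat\kappa_s=-\mathbb E\langle\zeta_s,\mathfrak g^\epsilon_s-\mathfrak g_s\rangle.$$
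The Laplacian contributes the nonnegative term $\mathbb E\int|\nabla w|^2(\epsilon^2+w)^{-2}$ to $\dot\ell$. Jensen's inequality therefore yields
$$\dot\ell\ge-\hat\kappa_s+\epsilon\varphi(s)e^{a(t-s)}e^{-\ell}.$$
This is a linear differential inequality for $e^\ell$. Integrating it and using Jensen's inequality again, we get
$$\epsilon^2+\mathbb E[X^\epsilon_t-X_t]\ge e^{\ell(t)}\ge\epsilon\int_0^t\varphi(s)\,e^{\int_s^t(a-\hat\kappa)}\,\mathrm ds.$$
It remains to prove $\int_s^t\hat\kappa\le\int_s^t\kappa+o(1)$, uniformly in $s$, $t$ and $\varphi$.

For fixed $\epsilon$, the field $\zeta_s$ is a bounded Lipschitz function of $(s,\delta_s)$, so it is admissible in Lemma 8. Truncating $\mathfrak g$ and $\mathfrak g^\epsilon$ changes $\int_s^t\hat\kappa$ by at most $C\epsilon^{-2}K^{-1/2}$. Since $0\le\zeta\delta\le1$, Lemma 8 gives
$$\int_s^t\hat\kappa\le\Big\langle\!\!\Big\langle1_{[s,t]}\frac{|\beta(v+\delta)-\beta(v)|}\delta\Big\rangle\!\!\Big\rangle+o(1),$$
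with $0/0=0$. The error is uniform because Lemma 8 allows $s$, $t$ and $\varphi$ to depend on $\theta$.

By (18), the set $\{\delta>\epsilon^{1/8}\}$ has measure at most $C\epsilon^{7/8}$. By (17) and Hölder's inequality, it contributes at most $C\epsilon^{7/24-1/8}$, which is $o(1)$.

On the complement, apply the Cauchy–Schwarz inequality to the density of a shifted normal law:
$$|\beta(v+\delta)-\beta(v)|\le\varsigma(v)\big(e^{\delta^2/b}-1\big)^{1/2}\le(1+C\epsilon^{1/4})\frac{\varsigma(v)}{\sqrt b}\,\delta.$$
This part contributes at most $(1+C\epsilon^{1/4})\int_s^t\kappa$. ∎

### D. Proof of Theorem 4

In this subsection, constants $C$ do not depend on $T$. Let $\gamma>\max(a,0)$, $\omega=\gamma-a$ and $j\in\{1,2\}$. By convexity,
$$e^{j\int_s^t(a-\kappa)}\ge e^{-j\omega(t-s)}\Big(1+j\int_s^t(\gamma-\kappa)\Big).$$
Since $\kappa\ge0$, integration gives, whenever $0\le T-T_1\le C$,
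$$\int_0^{T_1}\!\!\int_0^te^{j\int_s^t(a-\kappa)}\,\mathrm ds\,\mathrm dt\ge\frac T{j\omega}+\frac1{j\omega^2}\int_0^T(\gamma-\kappa_t)\,\mathrm dt-C.\tag{19}$$

*Case (i).* Choose
$$\gamma=\frac c2,\qquad\omega=\gamma-a=\frac1{4\nu\gamma},\qquad\alpha=1+2\nu a\gamma-\nu\gamma^2=\frac12+\nu\gamma^2,\qquad b=\frac\alpha\omega.$$
The identities follow from (5). Apply Lemma 9 with $\varphi(s)=1_{\{s\le t\}}e^{\int_s^t(a-\kappa)}$. Since
$$\frac1\epsilon\mathbb E[X_t(Z-1)]\le\frac12\mathbb EX_t^2+\frac12\int_0^t\varphi^2+o(1),$$
we obtain, uniformly in $t$,
$$\mathbb EX_t^2\ge\int_0^te^{2\int_s^t(a-\kappa)}\,\mathrm ds-o(1).\tag{20}$$

For large $T$, let $\gamma_t=\gamma\wedge\frac{T-t}{2\nu}$ and $T_1=T-2\nu\gamma$. Itô's formula for $\nu\gamma_tX_t^2$ gives
$$\mathbb E\int_0^TX^2+\nu\|\mathfrak g\|^2\,\mathrm dt=\mathbb E\int_0^T\nu\|\mathfrak g+\gamma_tX\|^2+\big(1+\nu\dot\gamma_t+2\nu a\gamma_t-\nu\gamma_t^2\big)X^2+\nu\gamma_t\,\mathrm dt.$$
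The coefficient of $X^2$ equals $\alpha$ on $[0,T_1]$. On $[T_1,T]$ it is nonnegative, because $\nu\dot\gamma_t=-1/2$ and the concave function $1+2\nu ar-\nu r^2$ is at least $1/2$ on $[0,\gamma]$.

Combine this with (15), (16), (19) and (20). Using $\alpha/(2\omega)=2\nu\gamma\alpha$ and $\alpha/(2\omega^2)=2\nu\gamma b$, we find
$$2J(\mathfrak g)\ge(b+\nu\gamma+2\nu\gamma\alpha)T+\nu b\int_0^T\kappa^2+2\gamma(\gamma-\kappa)\,\mathrm dt-C-o(1).$$
The integrand is at least $\gamma^2$. Hence
$$\liminf_{\theta\to0}2J^{\rm Nem}\ge(1+\nu\gamma^2)(b+\nu c)T-C.$$
On the other hand, (13), (14) and $\pi_0\le\nu c$ give $\limsup_{\theta\to0}2J^*\le(b+\nu c)T+C$. Letting $T\to\infty$ proves (i).

*Case (ii).* Choose $\gamma=c$, $\omega=c-a$ and $b=\omega^{-2}$. By (5) and the equation $\dot X=aX+\int_\Lambda\mathfrak g+\xi$,
$$\int_0^TX^2+\nu\|\mathfrak g\|^2\,\mathrm dt+\nu cX_T^2=\int_0^T\nu\|\mathfrak g+cX\|^2+2\nu cX\xi\,\mathrm dt.$$
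Since $(Z-1)/\epsilon\to\xi$ in $L^2(\Omega)$, Lemma 9 and (19) with $j=1$ bound $\int_0^T\mathbb E[X_t\xi]\,\mathrm dt$ from below. Together with (15) and (16), this gives
$$2J(\mathfrak g)\ge\Big(b+\frac{2\nu c}\omega\Big)T+\nu b\int_0^T\kappa^2+2c(c-\kappa)\,\mathrm dt-C-o(1).$$
The integrand is at least $c^2$, and $2\nu c\omega=1+\nu c^2$. Therefore
$$\liminf_{\theta\to0}2J^{\rm Nem}\ge2b(1+\nu c^2)T-C.$$

To bound $J^*$, control the mean by $-b\xi/\nu-c(X+ab\xi)$. Since $b(a^2+1/\nu)=1$, the quantity $X_t+ab\xi$ decays like $e^{-\omega t}$. The mean therefore contributes at most $bT+C$ to $2J^*$. By (14), $\limsup_{\theta\to0}2J^*\le2bT+C$. Letting $T\to\infty$ proves (ii). ∎

## VII. Examples

Both equations simulated in [1] are posed on $(0,20)$ with $\sigma=0.05\,\mathrm{Id}$, so they fall under H1)(a). The statements below concern these problems before discretization.

### A. Heat Equation

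Here $f=0$, $\nu=1$ and $\mu=0$. Theorems 2 and 3 give
$$J^*<J^{\rm Nem}\le\tfrac54J^*.$$

### B. Nagumo Equation

Here $f(r)=-r(r-\frac12)(r-1)$, so $f'\le1/4$. The target is the uncontrolled deterministic solution $u^0$. Up to a factor of $2$, the cost is (4) with $\nu=1/2$ and $\mu=1$. Taking $a=1/2$ gives $c=2$ and $\mu=\nu c$. Consequently
$$J^*<J^{\rm Nem}\le3J^*.$$
The upper bound already holds for the untrained feedback $g(t,x,r)=-2(r-u^0_t(x))$. By the lower bound, no enlargement of the pointwise radial basis function ansatz of [1] can make its cost converge to $J^*$.

## VIII. Conclusion and Outlook

Under H1) and H2), when $\sigma$ has dense range, Nemytskii feedbacks approach the optimal cost only if the cost ignores the state. For tracking problems they nevertheless stay within a factor that is independent of domain, noise and horizon. We determined the worst-case factor for linear equations with Wiener noise, and for the class of one-sided Lipschitz reaction terms with general random forcing.

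Two questions remain open. Theorem 2 gives no explicit lower bound on the gap. Also, for nonincreasing nonlinear $f$, purely Wiener noise and $\mu\le\sqrt\nu$, our results place the worst ratio in $[5/4,2]$ without determining it.

## Appendix: Proof of Lemma 5

(a) In case H1)(a), the first bound follows from $\|S_t\|_{L^2\to L^\infty}\le Ct^{-1/4}$. In case H1)(b), it follows from contractivity. The second bound follows from
$$\|F\|^2=\|\dot y\|^2+\|\Delta y\|^2+\tfrac{\mathrm d}{\mathrm dt}\|\nabla y\|^2.$$
Compactness is then a consequence of the Arzelà–Ascoli theorem.

(b) and (c) Let $\mathsf a\le a$ be a bounded potential. By the energy inequality and the maximum principle, the evolution generated by $\Delta+\mathsf a$ has norm at most $e^{|a|T}$ on both $H$ and $L^\infty$.

The difference $w=\tilde u-u$ solves $\dot w=\Delta w+\bar fw+\tilde{\mathfrak g}-\mathfrak g$. This gives the first bound in (c). The function $w-\mathcal K^s(\tilde{\mathfrak g}-\mathfrak g)$ solves the same equation with source $\bar f\,\mathcal K^s(\tilde{\mathfrak g}-\mathfrak g)$, which gives the second.

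Put $y=S_{\cdot-s}u_s+z^s+\mathcal K^s\mathfrak g$. Then $u-y$ solves an equation of the same type with source $f(y)$. Hence
$$\sup_t|u_t|_E\le C\big(1+\sup_t|y_t|_E\big)^{q+1}.$$
This yields global pathwise solvability and the second bound in (b). For $\mathfrak g=0$ it also yields the first bound in (b), and the general case follows from (c).

(d) Differentiating $\langle p,w\rangle$ gives the identity. The bound on $\|p_t\|$ follows from H2) and the evolution bound above. For the high modes, use
$$p_t=S_{T-t}\bar m+\int_t^TS_{\tau-t}(\bar fp+\bar l)_\tau\,\mathrm d\tau,\qquad\|Q_NS_\tau\|\le e^{-\lambda_N\tau}.$$
Under the stated convergence of $u$ and $\tilde u$, the potential $\bar f$ converges boundedly in measure, while $\bar l$ and $\bar m$ converge in $L^2$. The evolution bound then gives the convergence of $p$.

(e) The support of a centered Gaussian measure is the closure of its Cameron–Martin space [15]. Here this space is $\{\mathcal K^s\sigma F:F\in L^2(s,T;H)\}$. By (a) and the density of the range of $\sigma$, its closure contains every $\mathcal K^sF$. For $\chi\in D(\Delta)$, the choice $F_t=\chi-(t-s)\Delta\chi$ gives the path $(t-s)\chi$. Finally, $D(\Delta)$ is dense in $E_0$. ∎
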